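# Discrete Gaussian noise matches any private mechanism for linear queries, at a polynomial cost in the budget

Claude

*Autonomous unpublished manuscript*

**Significance.** The 2020 U.S. Census protected respondents by adding discrete Gaussian noise to integer queries, with a large privacy budget. The standard general optimality guarantee for Gaussian designs deteriorates exponentially as the budget grows. We prove that, for linear queries and worst-case mean squared error, suitably chosen discrete Gaussian measurements lose only polynomially in the budget, however many statistics are released.

**Abstract.** Su, Su, and Wang showed that sharper privacy accounting would have allowed less noise in the 2020 U.S. Census. We ask how much could be gained by replacing the mechanism altogether. Consider any finite workload of linear queries, of rank $d$, with mean squared error measured in the worst case over datasets of unrestricted size. Let $M$ be any mechanism with finite error whose expected privacy loss is at most $\rho\ge1$. We prove that integer queries, independent discrete Gaussian noise, and unbiased linear reconstruction match the error of $M$ on every linear combination of the queries simultaneously, while satisfying zero-concentrated differential privacy with budget
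$$C\min\{\rho^7,\ \rho\log(2+d/\rho)\}.$$
The constant $C$ is absolute. With continuous Gaussian noise and linear reconstruction, a budget exponential in $\rho$ can be necessary. The proof rests on a dimension-free structure theorem: translations that change a distribution of bounded covariance by little relative entropy are sums of a few vectors from a common dictionary and a short remainder. Whether the budget $C\rho$ always suffices remains open.

## 1 Introduction

The disclosure avoidance system of the 2020 U.S. Census evaluates integer-valued queries, perturbs them with independent discrete Gaussian noise, and estimates the published tables from the results [1, 2]. Its guarantee is stated in zero-concentrated differential privacy (zCDP) [3]. The budgets are large: the allocation studied by Su, Su, and Wang [4] has $\rho=3.65$.

Using $f$-differential privacy ($f$-DP) [5], those authors found that the noise variances could be lowered by about 15% to 25% with nearly the same guarantee at each geographical level. They later gave a faster, exact accounting for heterogeneous allocations [6]. Both papers keep the queries and the family of noise distributions fixed. To know whether a budget has been spent well, one must also compare against other mechanisms, including those whose noise is dependent, non-Gaussian, or chosen after seeing the data.

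For small budgets this comparison is well understood. The matrix mechanism [7], which combines continuous Gaussian measurements with linear reconstruction, is approximately optimal for large datasets [8, 9]. Nikolov and Tang [10, Theorem 43] prove a lower bound for unbiased $\rho$-zCDP mechanisms at every $\rho$. It falls short of the Gaussian variance by a factor of order $(e^{2\rho}-1)/(2\rho)$. An exponential gap is unavoidable in that comparison. Discrete Gaussian noise releases one count with variance at most $3e^{-\rho}$ when $\rho\ge1$, and continuous Gaussian noise needs budget at least $e^\rho/6$ to do as well. Exponentially small error is also known for scalar sums, through staircase noise and its relatives [11, 12]. For marginals and complete hierarchies, exact optima are known within the class of Gaussian matrix mechanisms [13, 14].

In this paper, we remove the exponential gap for every linear workload, with error measured in the worst case over datasets of unrestricted size. For $\rho\ge1$, any mechanism with expected privacy loss $\rho$ is matched by a discrete Gaussian design of budget $C\rho^7$. This bound does not depend on the number of queries or of possible records. The budget $C\rho\log(2+d/\rho)$ also suffices, where $d$ is the rank of the workload. To our knowledge, no dimension-free comparison with subexponential loss was known.

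The main difficulty is that an arbitrary noise distribution comes with no lattice or preferred coordinates, so the integer queries must be discovered. We find them by studying the map that removes artificial Gaussian noise from the given noise. This map nearly commutes with every translation that the mechanism conceals. We use it to split each record's contribution into reusable pieces, which can be counted, and a short remainder. New pieces may depend on earlier ones. We merge such pieces, so that their privacy costs grow additively.

Several ingredients have familiar sources. The reduction to additive noise follows the averaging idea of [15], and the denoising identity is due to Verdú [16]. Our covariance-adapted observations are a discrete form of Eldan's stochastic localization [17]. Decomposing records along a net is used for private query release in [18]. We also use soft thresholding in an atomic norm [19] and the Poisson chaos expansion [20]. The resulting structure theorems are related in spirit to the reverse Minkowski theorem [21] and to the decomposition of idempotent Schur multipliers [22], though neither result is used.

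## 2 Preliminaries

A dataset is a histogram $x\in\{0,1,2,\dots\}^N$. Two datasets are neighbors if they differ by adding or removing one record. A workload is a matrix $A\in\mathbb R^{m\times N}$ of rank $d\ge1$, with columns $a_1,\dots,a_N$. For a mechanism $M$ with outputs in $\mathbb R^m$ and a vector $y\in\mathbb R^m$, define
$$\operatorname{err}_y(M)=\sup_x\ \mathbb E\langle y,M(x)-Ax\rangle^2 .$$
We say that $M$ has *finite error* if this is finite for every $y$.

The mechanism has *expected privacy loss at most $\rho$* if $\mathrm{KL}(M(x')\,\|\,M(x))\le\rho$ for all neighbors $x,x'$. It is *$\rho$-zCDP* if the Rényi divergence of every order $\alpha>1$ between these distributions is at most $\rho\alpha$. The second condition implies the first.

The discrete Gaussian $\mathcal N_{\mathbb Z}(0,\sigma^2)$ gives each integer $n$ mass proportional to $e^{-n^2/2\sigma^2}$. Its variance satisfies
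$$\operatorname{Var}\le\sigma^2,\qquad\text{and}\qquad \operatorname{Var}\le3e^{-1/2\sigma^2}\quad\text{if }\sigma^2\le\tfrac12. \tag{1}$$
The first bound is [2, Corollary 17]. The second follows from $2\sum_{n\ge1}n^2e^{-(n^2-1)}<3$.

A *discrete Gaussian design* consists of a factorization $A=RB$, where $B$ has integer entries, together with scales $\sigma_j>0$. It releases
$$R(Bx+\xi),\qquad \xi_j\sim\mathcal N_{\mathbb Z}(0,\sigma_j^2)\ \text{ independently}.$$
This estimate is unbiased. Its *budget* is $\rho'=\max_i\sum_jB_{ji}^2/(2\sigma_j^2)$. An integer shift $b$ of $\mathcal N_{\mathbb Z}(0,\sigma^2)$ has Rényi divergence at most $\alpha b^2/(2\sigma^2)$ [2, Proposition 5], so the design is $\rho'$-zCDP.

Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences, and $G$ denotes an independent standard Gaussian vector. We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms. All projections are orthogonal.

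## 3 Results

The proofs of the following statements appear in Appendices A and B.

### 3.1 Matching an arbitrary mechanism

Define
$$\Psi(\rho,d)=\begin{cases}\rho,&0<\rho<1,\\ \min\{\rho^7,\ \rho\log(2+d/\rho)\},&\rho\ge1.\end{cases}$$

**Theorem 1.** *Let $M$ be a mechanism for a workload of rank $d$, with finite error and expected privacy loss at most $\rho$. There is a discrete Gaussian design $M'$ with budget at most $C\Psi(\rho,d)$ such that*
$$\operatorname{err}_y(M')\le\operatorname{err}_y(M)\qquad\text{for every }y\in\mathbb R^m.$$

The mechanism $M$ may be biased, adaptive, and computationally unbounded. A single design matches it on every cell and every aggregate. The loss in the budget is a constant factor when $\rho\le1$ or $\rho\ge d$. The case of small $\rho$ is essentially known [9, 10].

### 3.2 The translations that noise can conceal

Call a finite set $T$ in a Euclidean space *$\rho$-concealed* if some random vector $Z$ satisfies
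$$\mathbb EZZ^\top\preceq I,\qquad \mathrm{KL}(Z+a\,\|\,Z)\le\rho\quad\text{for all }a\in T.$$
Gaussian noise conceals vectors of length at most $\sqrt{2\rho}$. Other distributions conceal vectors of length exponential in $\rho$, but they cannot conceal many well-separated ones.

**Theorem 2.** *Let $\rho\ge1$, let $T\subset\mathbb R^d$ be $\rho$-concealed, and put $\Lambda=C\rho\log(2+d/\rho)$. Then $T$ is covered by at most $e^\Lambda$ balls of radius $\sqrt\Lambda$ with centers in $T$.*

This suggests a simple design: count the records assigned to each ball, and measure the sum of their displacements from the centers.

A single cover cannot give a dimension-free bound. By (1), independent scaled discrete Gaussians conceal the $d$ vectors $\sqrt K e_j$ with $\rho=\log(3K)$, for any $K\ge1$. Balls of radius less than $\sqrt{K/2}$ each contain at most one of them. However, these vectors point in different directions, so the errors in their counts do not accumulate. The next definition takes this into account.

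A *dictionary* is a finite indexed family of vectors $u$, called *atoms*, with weights $0<\lambda_u\le\frac12$ such that
$$\sum_u\lambda_u\,uu^\top\preceq I. \tag{2}$$
A *representation* of $T$ assigns a set $S(a)$ of atoms from one dictionary to each $a\in T$. The *residual* and the *cost* of $a$ are
$$v(a)=a-\sum_{u\in S(a)}u,\qquad \ell(a)=\sum_{u\in S(a)}\log\frac1{\lambda_u}.$$
The representation has *size at most $b$* if $|v(a)|^2\le b$ and $\ell(a)\le b$ for all $a\in T$.

**Theorem 3.** *For $\rho\ge1$, every $\rho$-concealed set has a representation of size at most $C\rho^7$.*

Conversely, Lemma 8 shows that a set with a representation of size at most $b$ is $8b$-concealed. Thus Theorem 3 characterizes concealed sets in every dimension, up to a polynomial change in the parameter.

### 3.3 Limits on what a different privacy definition can gain

Recall that $\mu$-Gaussian differential privacy ($\mu$-GDP) is $f$-DP with the trade-off function of $N(0,1)$ against $N(\mu,1)$ [5].

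**Corollary 4.** *Let $M$ be an $f$-DP mechanism with finite error for a workload of rank $d$, and suppose that $\rho=-\int_0^1\log|f'|$ is positive and finite. Then the conclusion of Theorem 1 holds. There is also a $\mu$-GDP mechanism with $\mu^2\le C\Psi(\rho,d)$ and with no larger error than $M$ in any direction.*

The parameter $\rho$ bounds only the mean of the privacy loss. For linear queries, the corollary therefore limits the accuracy that can be bought by giving up protection in the tails of the trade-off curve.

### 3.4 The budget required by an accuracy target

For a positive definite matrix $\Sigma$, let $\rho^*(A,\Sigma)$ be the infimum of the zCDP budgets of all mechanisms with $\operatorname{err}_y\le y^\top\Sigma y$ for every $y$. Put $T=\{\Sigma^{-1/2}a_i\}_i$. Let $\Lambda(T)$ be the least positive integer $\Lambda$ such that every point of $T$ has norm at most $e^\Lambda$, and at most $e^\Lambda$ balls of radius $\sqrt\Lambda$ centered in $T$ cover $T$.

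**Corollary 5.** *If $\max_{a\in T}|a|\ge1$, then*
$$\frac{c\,\Lambda(T)}{\log(2d)}\le\rho^*(A,\Sigma)\le C\Lambda(T).$$
*A discrete Gaussian design built from a greedy net of $T$ attains the upper bound.*

## 4 Discussion

For linear workloads, two operations suffice to match any private mechanism, up to the stated change in the budget. One is to count groups of records almost exactly, with discrete Gaussian noise of small scale. The other is to measure short residuals with noise that behaves like a continuous Gaussian. Both use the noise distribution already deployed by the Census Bureau.

The results have limitations. The design chooses its own queries, so we do not claim that the Bureau's queries are optimal. The constants are large and give no numerical saving for the 2020 Census. The error criterion ranges over datasets of all sizes, and so does not measure gains from a known population bound or from non-negativity in sparse tables. Finally, we make no claim that the construction in Theorem 3 is efficient.

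The main remaining question is whether Theorem 3 holds with size $C\rho$. We know of no example that requires more. A positive answer would make discrete Gaussian designs optimal within a constant factor in the budget.

## Appendix A. Technical proofs and details

Sections A.1 and A.2 reduce the privacy statements to Theorems 2 and 3. Section A.3 constructs the denoising map. Sections A.4 and A.5 prove the two structure theorems.

### A.1 Useful facts about concealed sets

By data processing, every projection of a $\rho$-concealed set is $\rho$-concealed within the range of the projection.

**Lemma 6.** *Under the hypotheses of Theorem 1, there is a random vector $Z$ with $\mathbb E\langle y,Z\rangle^2\le\operatorname{err}_y(M)$ for all $y$, and $\mathrm{KL}(Z+a_i\|Z)\le\rho$ for all $i$.*

*Proof.* Let $X_n$ be uniform on $\{0,\dots,n-1\}^N$. Let $P_n$ be the law of $M(X_n)-AX_n$, and let $P_n^i$ be the law of $M(X_n+e_i)-AX_n$. Joint convexity gives $\mathrm{KL}(P_n^i\|P_n)\le\rho$. Moreover, $P_n^i$ is within total variation distance $1/n$ of the translate of $P_n$ by $a_i$.

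The second moments of $P_n$ are bounded, so a subsequence converges weakly to the law of some $Z$. Along it, $P_n^i$ converges to the law of $Z+a_i$. Both conclusions follow by lower semicontinuity. ∎

**Lemma 7.** *A point $a$ of a $\rho$-concealed set satisfies $|a|^2\le16e^{2\rho}$. If $\rho\le1$, then $|a|^2\le C\rho$.*

*Proof.* Assume $a\neq0$ and put $\hat a=a/|a|$. For the first bound we may suppose that $p=4/|a|^2\le\frac12$. The event $\{z:\langle\hat a,z\rangle\ge|a|/2\}$ has probability at most $p$ under $Z$, and at least $\frac12$ under $Z+a$. Hence $\rho\ge\frac12\log(1/p)-\log2$, as required.

For the second bound, let $P$ and $P_a$ be the two laws. Cauchy–Schwarz and the inequality $\int(\sqrt{dP_a}-\sqrt{dP})^2\le\rho$ give
$$|a|^2=\Big(\int\langle\hat a,z\rangle\,d(P_a-P)\Big)^2\le2\rho\big((1+|a|)^2+1\big).$$
Apply the first bound on the right. ∎

### A.2 From representations to mechanisms

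**Lemma 8.** *If the columns of a workload have a representation of size at most $b>0$, then the workload has a discrete Gaussian design with budget at most $8b$ and error covariance at most $I$.*

*Proof.* For a small $s>0$, round each coordinate of $v(a_i)/s$ toward zero. This gives $v(a_i)=sz_i+r_i$, where $z_i$ is integral, $s|z_i|\le|v(a_i)|$, and $r_i\to0$ as $s\to0$. Then
$$Ax=\sum_uu\sum_{i:\,u\in S(a_i)}x_i+s\sum_iz_ix_i+\sum_ir_ix_i.$$
We measure the integer queries in the three terms as follows.

1. Measure the count of each atom $u$ with $1/(2\sigma^2)=\log(9/\lambda_u)$. By (1) and (2), the resulting covariance is at most $I/3$. Since $\lambda_u\le\frac12$, the budget is at most $5b$.
2. Measure each coordinate of $\sum_iz_ix_i$ with $\sigma^2=1/(3s^2)$. The covariance is at most $I/3$, and the budget is at most $3b/2$.
3. Measure each $x_i$ with $\sigma^2=1/(2b)$. The budget is $b$. The covariance is at most $\sum_ir_ir_i^\top/(2b)$, which is at most $I/3$ for small $s$. ∎

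Suppose that $\Lambda\ge1$ and that $T$ is covered by at most $e^\Lambda$ balls of radius $\sqrt\Lambda$, with centers of norm at most $e^\Lambda$. Taking the centers as atoms of weight $e^{-3\Lambda}$ gives a representation of size at most $3\Lambda$.

*Proof of Theorem 1.* Take $Z$ from Lemma 6 and let $\Sigma=\mathbb EZZ^\top$. Almost surely $Z$ lies in the range of $\Sigma$. Finiteness of the divergences forces every $a_i$ into that range. Inverting $\Sigma$ there, we see that $T=\{\Sigma^{-1/2}a_i\}$ is $\rho$-concealed in its $d$-dimensional span.

The set $T$ has a representation of size at most $C\Psi(\rho,d)$. For $\rho<1$, use Lemma 7 and the empty dictionary. For $\rho\ge1$, use either Theorem 3, or Theorem 2 together with Lemma 7. Apply Lemma 8 and multiply the output by $\Sigma^{1/2}$. The error covariance is at most $\Sigma$, and $y^\top\Sigma y\le\operatorname{err}_y(M)$. ∎

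*Proof of Corollary 4.* A pair of distributions with trade-off function $f$ has relative entropy $-\int_0^1\log|f'|$. Any pair with a larger trade-off function is a post-processing of it [5]. Thus Theorem 1 applies.

For the GDP statement, replace each discrete Gaussian in Lemma 8 by the nearest integer to $g\sim N(0,\sigma^2/8)$. This integer is centered and has absolute value at most $2|g|\mathbf 1_{\{|g|\ge1/2\}}$. Its variance is at most $\sigma^2/2$ and, by Cauchy–Schwarz, at most $2\sigma^2e^{-1/2\sigma^2}$. So (1) still holds. Because the queries are integral, the release is a post-processing of a Gaussian mechanism with $\mu^2$ equal to $16$ times the budget. ∎

*Proof of Corollary 5.* If a $\rho$-zCDP mechanism meets the target, then $T$ is $\rho$-concealed by Lemma 6, and $\rho\ge c$ by Lemma 7. Theorem 2 and Lemma 7, applied with $\max\{\rho,1\}$, give $\Lambda(T)\le C\rho\log(2d)$.

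Conversely, a maximal subset of $T$ with pairwise distances greater than $2\sqrt{\Lambda(T)}$ has at most $e^{\Lambda(T)}$ points. It covers $T$ at that radius, so Lemma 8 gives budget $C\Lambda(T)$. ∎

### A.3 A denoising map

Let $\mathbb EZZ^\top\preceq\kappa I$ and $F(x)=\mathrm{KL}(Z+x\|Z)$. Put
$$W_t=Z+G/\sqrt t,\qquad \eta_t(w)=\mathbb E[Z\mid W_t=w].$$
Independently take $\tau$ uniform on $[\frac14,\frac12]$ and a standard Gaussian $G'$. Define a random map and two averages by
$$\psi(y)=\eta_\tau\big(Z+\sqrt{1/\tau-1}\,G'+y\big),\qquad h(y)=\mathbb E\psi(y),\qquad\bar h(x)=\mathbb Eh(G+x).$$
The posterior reweights $Z$ by a decreasing function of $|Z-w|$, so $|\eta_t(w)-w|^2\le\mathbb E|Z-w|^2$. Hence $h$, being a Gaussian smoothing, is smooth, and it and its derivatives grow at most linearly. This justifies the integrations by parts and stochastic integrals below.

**Lemma 9.** *For every $x$:*

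*(a) $\mathbb E\,\psi(G)\psi(G)^\top\preceq\kappa I$.*

*(b) $\mathbb E|\psi(G+x)-\psi(G)-x|^2\le\min\{4|x|^2,\,8F(x)\}$.*

*(c) The matrix $\nabla h$ is symmetric and positive semidefinite, $\mathbb E\nabla h(G)\preceq\kappa I$, and $\mathbb E\|\nabla h(G+x)-\nabla h(G)\|_F^2\le4|x|^2$.*

*Parts (a) and (b) also hold with $h$ in place of $\psi$.*

*Proof.* Part (a) and the final sentence follow from Jensen's inequality.

For (b), put $D(t)=\mathrm{KL}(W_t+x\|W_t)$. The mismatched estimation identity [16] states that
$$D'(t)=\tfrac12\,\mathbb E|\eta_t(W_t+x)-\eta_t(W_t)-x|^2 .$$
This is the formula for the decay of relative entropy under the heat flow, written using the score $t(\eta_t(w)-w)$ of $W_t$. The left side of (b) therefore equals $8(D(\frac12)-D(\frac14))$. Data processing gives $D(\frac12)\le\min\{|x|^2/4,F(x)\}$.

The first two assertions of (c) follow from $\nabla\eta_t(w)=t\operatorname{Cov}(Z\mid W_t=w)$. For the third, integration by parts in $G'$ gives
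$$\mathbb E[\nabla\psi(y+x)-\nabla\psi(y)\mid\tau]=\frac{\mathbb E[(\psi(y+x)-\psi(y)-x)G'^\top\mid\tau]}{\sqrt{1/\tau-1}}.$$
The denominator is at least one. Apply Bessel's inequality to the coordinates of $G'$, average over $\tau$ and $y=G$, and use (b). ∎

### A.4 Covering a concealed set

We first show that a Gaussian observation carrying little information shrinks the trace of the square root of the covariance.

**Lemma 10.** *Let $Y$ take values in a $\rho$-concealed set and have covariance $\Sigma$. Suppose that $\Sigma^{1/2}\succeq16sI$ for some $s>0$, and put $L=s\operatorname{tr}\Sigma^{1/2}$. There is an observation $O$ of $Y$ with mutual information $I(Y;O)\le L/2$ and*
$$s\,\mathbb E\operatorname{tr}\operatorname{Cov}(Y\mid O)^{1/2}\le(1-c)L+C\rho. \tag{3}$$

*Proof.* Set $U=\sqrt s\,\Sigma^{-1/4}$ and $O=UY+G$. The covariance of $UY$ is $\Gamma=s\Sigma^{1/2}$, whose trace is $L$. This gives the information bound.

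Comparison with linear regression gives $\mathbb E\operatorname{Cov}(Y\mid O)\preceq\Sigma(I+\Gamma)^{-1}$. Let $g_i$ be the eigenvalues of $\Gamma$. Since the trace of the square root is concave and monotone, the left side of (3) is at most
$$\sum_ig_i(1+g_i)^{-1/2}\le L-\tfrac14\sum_ig_i\min\{g_i,1\}.$$
For a small absolute constant $\varepsilon$ to be chosen below, we may therefore assume that
$$L\ge64\rho,\qquad\sum_ig_i\min\{g_i,1\}\le\varepsilon L. \tag{4}$$

Let $Z$ conceal the values of $Y$. Take independent copies $(Y',O')$ and $Z'$, and put $X=U(Y-Y')/\sqrt2$, so that $\mathbb EXX^\top=\Gamma$. The noise $U(Z-Z')/\sqrt2$ has second moment at most $I/16$, and its divergence under any value of $X$ is at most $2\rho$. Let $h$ be its map from Lemma 9.

Using an independent Brownian bridge, extend $(O-O')/\sqrt2$ to a path $y_t=tX+\beta_t$ on $[0,1]$, where $\beta$ is a Brownian motion independent of $X$. Define
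$$J_t(y)=\mathbb E\nabla h(y+\sqrt{1-t}\,G),\qquad J=\int_0^1J_t(y_t)\,dt\succeq0.$$
The matrix $J$ is determined by $O$, $O'$, and the bridge. By Lemma 9(c),
$$\mathbb EJ_t(\beta_t)\preceq I/16,\qquad\mathbb E\|J_t(y_t)-J_t(\beta_t)\|_F^2\le4L. \tag{5}$$
Apply Itô's formula to $(t,y)\mapsto\mathbb Eh(y+\sqrt{1-t}\,G)$ along both $y_t$ and $\beta_t$, and subtract. This yields
$$JX=X+\big[h(X+\beta_1)-h(\beta_1)-X\big]-\int_0^1\big(J_t(y_t)-J_t(\beta_t)\big)\,d\beta_t.$$
The bracket has mean square at most $16\rho\le L/4$. The integral has mean zero given $X$, and mean square at most $4L$. Consequently,
$$\mathbb E\,X^\top JX\ge L/2,\qquad\mathbb E|JX|^2\le13L.$$

Put $\alpha=1/52$ and $\Theta=I+\min\{\alpha J,I\}$, with the minimum taken on eigenvalues. Since $\Theta^{-1}\preceq I-\alpha J+\alpha^2J^2$,
$$\mathbb E\,X^\top\Theta^{-1}X\le L-\alpha L/4.$$
Write $\Gamma=\Gamma_0+\Gamma_1$, where $\Gamma_1$ contains the eigenvalues above one. By (4), both $\|\Gamma_0\|_F^2$ and $\operatorname{tr}\Gamma_1$ are at most $\varepsilon L$. Then (5) gives
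$$\mathbb E\operatorname{tr}(\Gamma\Theta)\le L+\operatorname{tr}\Gamma_1+\alpha\,\mathbb E\operatorname{tr}(\Gamma_0J)\le L+\varepsilon L+\alpha L\big(\tfrac1{16}+2\sqrt\varepsilon\big).$$
Choose $\varepsilon$ so that the last two bounds sum to at most $2L-\alpha L/8$.

Let $\Sigma_*$ be the second moment matrix of $(Y-Y')/\sqrt2$ given $O$, $O'$, and the bridge. The inequality $2\operatorname{tr}\Sigma_*^{1/2}\le\operatorname{tr}(Q^{-1}\Sigma_*)+\operatorname{tr}Q$ holds for every $Q\succ0$. Taking $Q=sU^{-1}\Theta U^{-1}$ gives
$$2s\,\mathbb E\operatorname{tr}\Sigma_*^{1/2}\le\mathbb E\,X^\top\Theta^{-1}X+\mathbb E\operatorname{tr}(\Gamma\Theta)\le2L-\alpha L/8.$$
Finally, $\Sigma_*\succeq\frac12\big(\operatorname{Cov}(Y\mid O)+\operatorname{Cov}(Y'\mid O')\big)$, so concavity gives (3). ∎

*Proof of Theorem 2.* Let $Y$ have any distribution on $T$. We estimate $Y$ from observations of small total information.

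First observe $Y+Z$. This reveals at most $\rho$ nats, since mutual information is at most the average divergence from any fixed reference law. The expected posterior covariance is at most $I$.

With $c$ as in Lemma 10, put $s_j=(\rho/d)(1-c)^{-j/2}$. Let $n$ be the first index with $s_n\ge1$, so that $n+1\le C\log(2+d/\rho)$. Start with $V_0=\mathbb R^d$. At stage $j=0,\dots,n$, let $\Sigma_j$ be the current posterior covariance of the projection of $Y$ onto $V_j$, and put $L_j=s_j\operatorname{tr}\Sigma_j^{1/2}$. Let $V_{j+1}\subseteq V_j$ be spanned by the eigenvectors with eigenvalues at least $(16s_j)^2$.

On $V_j\cap V_{j+1}^\perp$, estimate $Y$ by its current posterior mean. The conditional mean squared error is at most $16L_j$. On $V_{j+1}$, make the observation of Lemma 10 with $s=s_j$, which reveals at most $L_j/2$ nats. We have
$$\mathbb EL_0\le s_0d=\rho,\qquad\mathbb EL_{j+1}\le\sqrt{1-c}\;\mathbb EL_j+C\rho,$$
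and hence $\mathbb EL_j\le C\rho$ at every stage.

Since $s_n\ge1$, we have $\dim V_{n+1}\le L_n$. Observe $Y+Z'$ with fresh noise and project it onto $V_{n+1}$. This estimates the last component with mean squared error at most $\mathbb EL_n$ and reveals at most $\rho$ further nats. The total information and the total mean squared error are thus both at most $\Lambda_0=C\rho\log(2+d/\rho)$.

Now let $Y$ be uniform on a maximal subset $T'\subseteq T$ with pairwise distances greater than $\sqrt{8\Lambda_0}$. By Markov's inequality, the point of $T'$ nearest to the estimate equals $Y$ with probability at least $\frac12$. Fano's inequality gives $\log|T'|\le2(\Lambda_0+\log2)$. By maximality, $T'$ is the required cover. ∎

### A.5 Removing the dependence on the dimension

The next lemma locates the directions in which a denoising map can respond strongly to a short translation. Its proof is in Appendix B.

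**Lemma 11.** *Let $h$ be the map of Lemma 9 with $\kappa=1/256$, and let $L\ge2$. There are finitely many projections $P_j$ with*
$$\operatorname{rank}P_j\le D,\qquad\sum_jP_j\preceq DI,\qquad D=e^{CL\log L},$$
*and with the following property. If $0<|v|^2\le L$ and $\langle v,\bar h(v)-\bar h(0)\rangle\ge|v|^2/4$, then $|P_jv|\ge|v|/(800L)$ for some $j$.*

We now prove Theorem 3.

**Outline and parameters.** Set
$$L=1000\rho,\qquad\gamma=\frac1{800L},\qquad k=\Big\lceil\frac{11\rho}{\gamma^2}\Big\rceil\le C\rho^3,\qquad r^2=\frac L{1200k}.$$
We start from the empty dictionary, for which $|v(a)|^2\le e^{5\rho}$ by Lemma 7. The representation of a point changes by three kinds of moves.

- A *creation* adds one atom and multiplies $|v(a)|^2$ by at most $1-\gamma^2/2$.
- A *refinement* replaces one atom by another and multiplies $|v(a)|^2$ by at most $1-1/(144k)$.
- A *merge* replaces two or more atoms by their sum.

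A point moves only while $|v(a)|\ge1$. It therefore makes at most $k$ creations, at most $k$ merges, and at most $Ck\rho$ refinements. In particular, $|S(a)|\le k$ at all times, and each point makes at most $C\rho^4$ moves.

Each creation or refinement changes the residual by a vector of norm at most $2|v(a)|\le2e^{3\rho}$. We introduce only atoms that some point uses. Hence every atom has norm at most $C\rho^4e^{3\rho}$.

Put $\theta=e^{-C_1\rho^2}$. Choose $C_1$ so large that every atom has norm at most $\theta^{-1/4}$, and
$$\max\{D,e^{5\rho}\}\le\theta^{-1},\qquad5ke^{L/2}\sqrt\theta\le1,\qquad2k\theta^{1/4}\le\min\{r,\gamma\}. \tag{6}$$
After fixing $C_1$, set $K_0=C_2\rho^6$ and $\omega=e^{-C_3\rho^3}$, with $C_2$ and $C_3$ sufficiently large.

We process the levels $K=2^{-i}e^{5\rho}\ge K_0$ in decreasing order. At level $K$, all squared residuals are at most $K$, and a point is *active* if $|v(a)|^2>K/2$. In each round every active point makes one move. The level ends when no point is active. There are at most $C\rho^5$ rounds in total, and we take $C_1$ large enough that this is at most $\theta^{-1}$.

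Old atoms remain in the dictionary, and new atoms receive fresh indices. To preserve (2), it suffices that each round adds at most $\theta I$ to its left side. We now describe one round.

**Rescaling.** Put $t=L/K$, so that $\theta\le t\le1/512$. For this round, multiply $T$, its concealing noise $Z$, and all atoms by $\sqrt t$, keeping their names. Active residuals now satisfy $L/2<|v|^2\le L$. In these units, it is enough that the new atoms contribute at most $\theta^2I$ to (2).

Let $\Pi$ be a projection of rank at most $\theta^{-C}$. Theorem 2, applied before rescaling, covers $\Pi T$ by $e^{C\rho^3}$ balls of squared radius $Ct\rho^3$. For large $C_2$, this is at most $r^2$. Thus
$$\Pi T\ \text{ contains an $r$-net with at most }e^{C\rho^3}\text{ points}. \tag{7}$$
We fix one such net for each projection used below.

**Interactions among atoms.** Take independent Poisson variables $n_u$ with means $\lambda_u$, and put
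$$Z_*=Z+\sum_u(n_u-\lambda_u)u.$$
Its second moment is at most $2tI\preceq I/256$. By data processing, $\mathrm{KL}(Z_*+a\|Z_*)\le\rho$ for $a\in T$. Let $\psi$, $h$, and $P_j$ come from Lemmas 9 and 11 applied to $Z_*$.

Write $\Delta_uh(y)=h(y+u)-h(y)$. For a set $S$ of atoms, put $\Delta_S=\prod_{u\in S}\Delta_u$ and $\lambda_S=\prod_{u\in S}\lambda_u$. We claim that
$$\sum_u\lambda_u\,\mathbb E\,\Delta_uh(G)\Delta_uh(G)^\top\preceq I,\qquad\sum_{S\ni u}\lambda_{S\setminus\{u\}}\,\mathbb E|\Delta_Sh(G)|^2\le9|u|^2\quad\text{for each }u. \tag{8}$$

To see this, note that the variables $\chi_S=\prod_{u\in S}(n_u-\lambda_u)/\sqrt{\lambda_u}$ are orthonormal. Let $\varphi(n)$ be square integrable, and let $\partial_S$ denote forward differences in the counts indexed by $S$. The identity $\mathbb E[n_u\varphi(n)]=\lambda_u\mathbb E\varphi(n+e_u)$ gives $\mathbb E[\varphi\chi_S]=\sqrt{\lambda_S}\,\mathbb E\partial_S\varphi$. By Bessel's inequality,
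$$\sum_S\lambda_S|\mathbb E\partial_S\varphi|^2\le\mathbb E|\varphi|^2.$$
Let $g(n,y)=\mathbb E[\psi(y)\mid n]$. Increasing $n_u$ by one has the same effect on $g$ as translating $y$ by $u$. Apply the inequality to each linear functional of $g(\cdot,y)$, and then to $\Delta_ug(\cdot,y)$. Averaging over $y=G$ and using Lemma 9(a) and (b), respectively, proves (8).

For each atom define
$$Q_u=uu^\top+\mathbb E\,\Delta_uh(G)\Delta_uh(G)^\top+\sum_j|P_ju|^2P_j.$$
By (8) and Lemma 11, $\operatorname{tr}Q_u\le(10+D^2)|u|^2$ and $\sum_u\lambda_uQ_u\preceq(2+D^2)I$. Let $\Pi_u$ project onto the eigenspaces of $Q_u$ with eigenvalues at least $\theta$, and write $\Pi_u^\perp=I-\Pi_u$. Since $\Pi_u\preceq Q_u/\theta$,
$$\operatorname{rank}\Pi_u\le\theta^{-C},\qquad\sum_u\lambda_u\Pi_u\preceq\theta^{-C}I. \tag{9}$$

Call a set $S$ with $2\le|S|\le k$ *linked* if either of the following holds:

- $\mathbb E|\Delta_Sh(G)|^2>\theta k^{-2|S|}$;
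- $S=\{u,u'\}$ and $\|\Pi_u\Pi_{u'}\|^2>\theta$.

Use (8) for the first kind. For the second, use (9) and $\|\Pi_u\Pi_{u'}\|^2\le\operatorname{tr}(\Pi_u\Pi_{u'})$. For every $u$, we obtain
$$\sum_{\text{linked }S\ni u}k^{-2|S|}\lambda_{S\setminus\{u\}}\le\theta^{-C}. \tag{10}$$

**Every active point can move.** Fix an active point $a$ and write $v=v(a)$. If $S(a)$ contains a linked set $S$, merge it into the atom $u_S=\sum_{u\in S}u$, with weight $\omega k^{-2|S|}\lambda_S$.

Suppose that $S(a)$ contains no linked set. We show that one of the following alternatives holds:

(R) Some $u\in S(a)$ satisfies $|\Pi_uv|^2\ge|v|^2/(72k)$.

(C) Some $j$ satisfies $|P_jv|\ge\gamma|v|$ and $|P_j(a-v)|\le r$.

Start from the exact expansion
$$\bar h(a)=\sum_{S\subseteq S(a)}\Delta_S\bar h(v).$$
Lemma 9(b) gives $|\bar h(a)-\bar h(0)-a|\le\sqrt{8\rho}$. For any function $\varphi$, Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
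$$|\mathbb E\varphi(G+v)|\le e^{L/2}\big(\mathbb E|\varphi(G)|^2\big)^{1/2}.$$
Since $\sum_{S\subseteq S(a)}k^{-|S|}\le3$, the terms with $|S|\ge2$ have total norm at most $3e^{L/2}\sqrt\theta$. The same inequality, applied in each unit direction in the range of $\Pi_u^\perp$, gives
$$|\Pi_u^\perp(\Delta_u\bar h(v)-u)|\le2e^{L/2}\sqrt\theta.$$
Put $w_u=\Pi_u(\Delta_u\bar h(v)-u)$ and $w=\sum_{u\in S(a)}w_u$. By (6),
$$v=\bar h(v)-\bar h(0)+w+z,\qquad|z|\le\sqrt{8\rho}+1\le|v|/4. \tag{11}$$

First suppose that $\langle v,\bar h(v)-\bar h(0)\rangle<|v|^2/4$. Then $\langle v,w\rangle\ge|v|^2/2$. Also $|w|\le3|v|$, by (11) and Lemma 9(b). No pair is linked, so
$$|w|^2\ge(1-k\sqrt\theta)\sum_{u\in S(a)}|w_u|^2,$$
and hence $\sum_{u\in S(a)}|w_u|^2\le18|v|^2$. Cauchy–Schwarz now gives $\sum_{u\in S(a)}|\Pi_uv|^2\ge|v|^2/72$, which implies (R).

Otherwise, Lemma 11 gives an index $j$ with $|P_jv|\ge\gamma|v|$. If $|P_ju|\le\theta^{1/4}$ for all $u\in S(a)$, then (C) holds by (6). If not, some $u\in S(a)$ has $Q_u\succeq\sqrt\theta P_j$. It follows that $\|P_j\Pi_u^\perp\|\le\theta^{1/4}\le\gamma/2$. Hence $|\Pi_uv|\ge\gamma|v|/2$, which implies (R).

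In case (R), choose a net point $q\in\Pi_uT$ within $r$ of $\Pi_ua$, and put $p=q-\Pi_uu$. Every other atom $u'\in S(a)$ satisfies
$$|\Pi_uu'|\le\|\Pi_u\Pi_{u'}\|\,|u'|+|\Pi_{u'}^\perp u'|\le2\theta^{1/4}.$$
Therefore $|p-\Pi_uv|\le2r$. Replace $u$ in $S(a)$ by the atom $u+p$, with weight $\omega\lambda_u$. Since $p$ is in the range of $\Pi_u$ and $4r^2\le|v|^2/(150k)$,
$$|v-p|^2=|v|^2-|\Pi_uv|^2+|p-\Pi_uv|^2\le\Big(1-\frac1{144k}\Big)|v|^2.$$
This is a refinement.

In case (C), choose a net point $q\in P_jT$ within $r$ of $P_ja$, and add it to $S(a)$ with weight $\omega$. Since $|q-P_jv|\le2r$, the same calculation gives $|v-q|^2\le(1-\gamma^2/2)|v|^2$. This is a creation.

**The dictionary bound.** Index the new atoms by $S$, $(u,q)$, and $(j,q)$, respectively. Points that choose the same index share the atom.

For merges, $u_Su_S^\top\preceq k\sum_{u\in S}uu^\top$. By (10), their total contribution to (2) is at most $\omega k\theta^{-C}I$.

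For refinements, $|p|\le2\sqrt L$, so $(u+p)(u+p)^\top\preceq2uu^\top+8L\Pi_u$. By (7) and (9), their contribution is at most $\omega e^{C\rho^3}I$.

For creations, $qq^\top\preceq4LP_j$. By (7) and Lemma 11, their contribution is also at most $\omega e^{C\rho^3}I$.

For large $C_3$, the three contributions sum to at most $\theta^2I$. Undoing the rescaling completes the round.

**Total cost.** A creation or refinement increases $\ell(a)$ by $\log(1/\omega)\le C\rho^3$, and each point makes at most $C\rho^4$ such moves. Each of its at most $k$ merges increases $\ell(a)$ by at most $C\rho^3+2k\log k$. Hence $\ell(a)\le C\rho^7$. After the last level, $|v(a)|^2\le K_0\le C\rho^6$. This proves Theorem 3. ∎

## Appendix B. Omitted details of Section A.5

We prove Lemma 11 by first finding a weighted family of directions and then grouping those directions into subspaces. The grouping step is the following lemma.

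### B.1 From weighted directions to subspaces

**Lemma 12.** *Let $b\ge1$ and $0<\gamma\le1$. Let $\nu$ be a finitely supported positive measure on the unit sphere with $\int uu^\top d\nu\preceq bI$. There are finitely many projections $P_j$ such that each rank and $\|\sum_jP_j\|$ are at most $(2b/\gamma)^C$, and such that every unit vector $x$ with $\nu\{u:\langle u,x\rangle\ge\gamma\}\ge1$ satisfies $|P_jx|\ge\gamma/2$ for some $j$.*

*Proof.* For each such $x$, let $E_x=\{u:\langle u,x\rangle\ge\gamma\}$. Choose $\varphi_x$ to maximize
$$\Big|\int\varphi(u)\,u\,d\nu\Big|^2-\frac{\gamma^2}2\int\varphi\,d\nu\qquad\text{over }\ 0\le\varphi\le\frac{\mathbf 1_{E_x}}{\nu(E_x)},$$
and put $m_x=\int\varphi_x(u)\,u\,d\nu$. The largest admissible function has value at least $\gamma^2/2$. Therefore
$$b\int\varphi_x^2\,d\nu\ge|m_x|^2\ge\gamma^2/2.$$
Decreasing $\varphi_x$ at one point cannot improve the objective. So, for $u$ in the support of $\nu$,
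$$\varphi_x(u)>0\quad\Longrightarrow\quad\langle u,m_x\rangle\ge\gamma^2/4. \tag{12}$$

Put $\zeta=\gamma^4/(32b)$. Among the functions $\varphi_x$, take a maximal family $(\varphi_j)$ with $\int\varphi_i\varphi_j\,d\nu\le\zeta$ for $i\ne j$. Suppose that $n$ of them are positive at one point of the support. Summing (12) over those indices gives
$$\frac{n^2\gamma^4}{16}\le\Big|\sum m_j\Big|^2\le b\int\Big(\sum\varphi_j\Big)^2d\nu\le b(n+n^2\zeta),$$
and thus $n\le1/\zeta$. The family is therefore finite. The matrices $A_j=\int\varphi_juu^\top d\nu$ satisfy $\operatorname{tr}A_j\le1$ and $\sum_jA_j\preceq(b/\zeta)I$.

Let $P_j$ project onto the eigenspaces of $A_j$ with eigenvalues at least $\zeta\gamma^2/4$. The bounds on the ranks and on the sum follow.

Given $x$, maximality and $\int\varphi_x^2\,d\nu>\zeta$ provide an index $j$ with $\int\varphi_x\varphi_j\,d\nu>\zeta$. Let $m$ be the mean of the probability measure proportional to $\varphi_x\varphi_j\,d\nu$. Then $|m|\le1$, $\langle m,x\rangle\ge\gamma$, and $mm^\top\preceq A_j/\zeta$. The last inequality gives $|(I-P_j)m|\le\gamma/2$. Hence $|P_jx|\ge\gamma/2$. ∎

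### B.2 Proof of Lemma 11

**A large Hermite coefficient.** Put $H_n=\mathbb E\nabla^nh(G)/\sqrt{n!}$. Since $\nabla h$ is symmetric, $H_n$ is a symmetric tensor of order $n+1$. Square brackets will denote contraction. The Hermite expansion and Parseval's identity give
$$\bar h(v)=\sum_{n\ge0}\frac{H_n[v^{\otimes n}]}{\sqrt{n!}},\qquad\sum_{n\ge0}\|H_n[y]\|_F^2=\mathbb E\langle y,h(G)\rangle^2\le\frac{|y|^2}{256}. \tag{13}$$
Let $v$ satisfy the hypothesis and put $x=v/|v|$. Then
$$\frac14\le\sum_{n\ge1}\big|H_n[x^{\otimes(n+1)}]\big|\,\frac{L^{(n-1)/2}}{\sqrt{n!}}.$$
Each contraction has absolute value at most $1/16$. The term $n=1$ thus contributes at most $1/16$. For $n>11L$ we have $L^{n/2}/\sqrt{n!}\le2^{-n}$, so these terms also contribute at most $1/16$ in total.

Put $\delta=1/(10\sqrt L)$. Since $\sum_{n\ge2}10^{-(n-1)}<1/8$, some $n$ with $2\le n\le11L$ satisfies
$$\big|H_n[x^{\otimes(n+1)}]\big|\ge\delta^{n-1}. \tag{14}$$
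It suffices to construct, for each such $n$, projections that serve all unit vectors satisfying (14). We then take the union of these at most $11L$ families.

**Soft thresholding.** Fix $n$ and put $\varepsilon=\delta^{n-1}$. Let $R$ be the symmetric tensor nearest to $H_n$ in Frobenius norm subject to
$$\big|R[u^{\otimes(n+1)}]\big|\le\varepsilon/2\qquad\text{for all unit vectors }u.$$
Zero is strictly feasible, and the constraints form a compact family. The optimality conditions and Carathéodory's theorem therefore give a finite sum
$$H_n-R=\sum_ic_is_i\,u_i^{\otimes(n+1)},\qquad c_i>0,\quad s_i\in\{-1,1\},\quad|u_i|=1,\quad R[u_i^{\otimes(n+1)}]=s_i\varepsilon/2.$$
Each $u_i$ is an extremum of $u\mapsto R[u^{\otimes(n+1)}]$ on the sphere. Hence $R[u_i^{\otimes n}]=s_i(\varepsilon/2)u_i$. By (13), every vector $y$ satisfies
$$|y|^2\ge\|H_n[y]\|_F^2\ge2\big\langle(H_n-R)[y],\,R[y]\big\rangle=\varepsilon\sum_ic_i\langle u_i,y\rangle^2. \tag{15}$$

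If $x$ satisfies (14), then $\sum_ic_i|\langle u_i,x\rangle|^{n+1}\ge\varepsilon/2$. Put $\gamma_0=\delta^2/4=1/(400L)$. By (15), the indices with $|\langle u_i,x\rangle|<\gamma_0$ contribute at most $\gamma_0^{n-1}/\varepsilon\le\varepsilon/4$ to this sum. The remaining indices therefore have total weight at least $\varepsilon/4$.

Let $\nu$ put mass $4c_i/\varepsilon$ on each of $u_i$ and $-u_i$. Then $\int uu^\top d\nu\preceq8\varepsilon^{-2}I$, and $\nu\{u:\langle u,x\rangle\ge\gamma_0\}\ge1$ for every unit $x$ satisfying (14). Since $\varepsilon^{-1}\le e^{CL\log L}$, Lemma 12 gives projections with the required bounds, one of which satisfies $|P_jx|\ge\gamma_0/2=1/(800L)$. ∎
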